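\documentclass[reqno,twoside]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\U{\mathcal U}
\def\C{\mathcal C}
\def\LL{\mathcal L}
\def\Om{\Omega}
\def\eps{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\keywords{Fractional Laplacian, bilinear control, degenerate minimizers, nonuniqueness, second order optimality conditions}

\begin{document}
\title[Prescribed minima in bilinear control]{Every minimum with finite Milnor number occurs in bilinear control of fractional diffusion on a suitable domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear control of the fractional heat equation with terminal tracking, a Tikhonov term and box constraints. Let the dimension $N\ge2$, the order $0<s<1$, the final time and the Tikhonov parameter be given. Take any finite list of real analytic germs in $n$ variables, each with a strict minimum and finite Milnor number. We construct a smooth bounded domain, control bounds and a smooth initial datum for which the problem with target zero has exactly one optimal control for each germ. Near that control the cost is equivalent to the germ, plus a part with quadratic growth in the remaining directions, and the constraints are inactive. Thus the number of optimal controls, the nullity of the second derivative and the order of growth can all be arbitrarily large at once.
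\end{abstract}
\maketitle

\section{Introduction}
Fix $0<s<1$, $T>0$ and $\alpha>0$. For a bounded domain $\Om\subset\R^N$, a nonempty open set $\omega\subset\Om$, functions $\rho^0,\rho^d\in L^\infty(\Om)$ and numbers $m<M$, consider the problem
\begin{equation}\label{pb}
\min_{v\in\U}J(v):=\frac12\|\rho(\cdot,T)-\rho^d\|^2_{L^2(\Om)}+\frac\alpha2\|v\|^2_{L^2(\omega\times(0,T))},
\end{equation}
where $\U:=\{v\in L^\infty(\omega\times(0,T)):m\le v\le M\}$ and
\begin{equation}\label{state}
\left\{\begin{array}{rcll}
\rho_t+(-\Delta)^s\rho&=&v\rho\chi_\omega&\hbox{in }Q:=\Om\times(0,T),\\
\rho&=&0&\hbox{in }(\R^N\setminus\Om)\times(0,T),\\
\rho(\cdot,0)&=&\rho^0&\hbox{in }\Om.
\end{array}\right.
\end{equation}

Mophou, Kenne and Warma \cite{MKW} proved that \eqref{pb} has a solution and that $J''(u)$ is nonnegative on the critical cone at every local solution $u$. Using \cite{CT}, they also showed that strict positivity on this cone at a stationary control gives quadratic growth. They noted that uniqueness requires further hypotheses. Their theorems leave aside the controls at which $J''$ is nonnegative but degenerate. Since the only nonlinearity is the product $v\rho$, one might expect few things to happen there. For instance, a condition of order four might decide optimality, or a growth estimate with a fixed exponent might hold at every isolated solution. We show that no such improvement is possible in the generality of \cite{MKW}.

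The elliptic version of \eqref{pb} is analyzed and discretized in \cite{BFOQ}. Optimality conditions, and uniqueness under additional assumptions, are obtained in \cite{GM} for an equation with memory and in \cite{ED} for sparse bilinear control. The closest negative results known to us concern nonuniqueness. Pighin \cite{Pi} constructed targets for which a semilinear elliptic problem has at least two global minimizers. Christof and Hafemeyer \cite{CH} obtained nonuniqueness and instability for non-affine, weakly continuous control-to-state maps, when both a desired state and a desired control may be chosen. Neither work prescribes the number of solutions or the shape of the cost near them.

Our results hold for every $N\ge2$, $0<s<1$, $T>0$ and $\alpha>0$, with $\omega=\Om$, $\rho^d=0$ and $m=-M$. The smooth domain $\Om$, the bound $M$ and the datum $\rho^0\in C_c^\infty(\Om)$ are constructed, and depend on the object to be realized.
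\begin{itemize}
\item Theorem \ref{main} concerns the function of $n$ variables obtained by minimizing $J$ with $n$ suitable linear functionals of the control held fixed. After normalization, it can approximate any polynomial in $C^K$ on the unit ball and agree with it \emph{exactly} to order $K$ at finitely many given points.
\item Theorem \ref{sing} realizes any finite list of strict analytic minima with finite Milnor number as the complete list of global minima of $J$. The constraints are inactive at each of them.
\item Corollary \ref{cor} prescribes simultaneously the number of optimal controls, the nullity of $J''$ and an even order of growth $2l\ge4$. It also gives stationary controls that fail to be local solutions only at order $2l$.
\end{itemize}

The construction uses the fact that disjoint balls interact through $(-\Delta)^s$. On one ball with constant initial datum $a$, the problem is convex in the control. Its value $L(a)$ grows at most like $\log^2|a|$, so it is not convex in $a$. We let clouds of small balls, which empty almost at once, add controlled amounts to the initial data of many distant unit balls. The cost then reduces to a sum $\sum_jL(a_j+\ell_j\cdot\theta)$, where $\theta$ lists the amounts sent by the clouds.

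Several ideas come from elsewhere. The density of such sums is proved as in the theory of neural networks \cite{Cy,LLPS}. Building a domain that imitates a finite model, and then removing the error by a stability argument, is the method used by Colin de Verdi\`ere \cite{CdV} to prescribe eigenvalues. Arbitrary jets were realized in the dynamics of parabolic equations by Pol\'a\v cik \cite{Po}, with the nonlinearity chosen freely. Here the nonlinearity is fixed.

Section \ref{prelim} collects linear estimates and two lemmas. Section \ref{ball} studies $L$ and sums of its translates. In Section \ref{domain} these sums are realized by control problems. The main results are stated and proved in Section \ref{results}.

\section{Preliminaries}\label{prelim}
From now on $N\ge2$, $\omega=\Om$, $\rho^d=0$, $m=-M$ and $\kappa:=N+2s$. In the proofs we take $\alpha=1$; the general case follows on multiplying $\rho^0$ by $\sqrt\alpha$. We write $\|\cdot\|_r$ for $L^r$-norms and put $\|h\|_X:=\|h\|_\infty+\|h\|_2$.

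For a smooth bounded open set $O$, not necessarily connected, let $H^s_0(O)$ consist of the functions in $H^s(\R^N)$ that vanish a.e.\ outside $O$. Let $A_O$ be the self-adjoint operator in $L^2(O)$ associated with the form
$$\frac{C_{N,s}}2\int_{\R^N}\int_{\R^N}\frac{(g(x)-g(y))(h(x)-h(y))}{|x-y|^\kappa}\,dx\,dy,\qquad g,h\in H_0^s(O),$$
where $C_{N,s}$ is the normalizing constant of $(-\Delta)^s$. Functions are restricted, or extended by zero, without change of notation. The semigroup $e^{-tA_O}$ is that of the symmetric $2s$-stable process killed on leaving $O$; see \cite{BB}. In particular,
\begin{equation}\label{dom}
0\le e^{-tA_O}g\le e^{-tA_{O'}}g\le k_t*g\qquad(g\ge0,\ O\subset O'),
\end{equation}
where $\|k_t\|_1=1$ and $\|k_t\|_\infty=Ct^{-N/2s}$. The semigroup decays exponentially on $L^1$ and on $L^\infty$, and we set $\varphi_O:=A_O^{-1}1=\int_0^\infty e^{-tA_O}1\,dt$. Fix $p>2+N/(2s)$. By \eqref{dom} and H\"older's inequality,
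\begin{equation}\label{duh}
\Big\|\int_0^te^{-(t-\tau)A_O}|g(\tau)|\,d\tau\Big\|_\infty\le C\|g\|_{L^p(O\times(0,T))},\qquad0\le t\le T,
\end{equation}
with $C$ independent of $O$.

For a bounded complex potential $v$, let $U_v(t,\tau)$ be the propagator of $\partial_t+A_O-v$. Iterating Duhamel's formula shows that it is entire in $v\in L^\infty$ and that
$$|U_v(t,\tau)g|\le e^{T\|v\|_\infty}e^{-(t-\tau)A_O}|g|.$$
The same holds for its transpose $U_v(t,\tau)^*$. The tracking term $F_O(v):=\frac12\int_O\rho(x,T)^2dx$ is therefore entire. Its gradient for the bilinear pairing $\int gh$ is, as in \cite{MKW},
\begin{equation}\label{grad}
\nabla F_O(v)=\rho q,\qquad\rho(t)=U_v(t,0)\rho^0,\quad q(t)=U_v(T,t)^*\rho(T).
\end{equation}
The derivative $\nabla^2F_O(v)$ of this map is a symmetric operator on $L^\infty$. Such an operator has the same norm on $L^1$, and hence at most that norm on $L^2$.

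\begin{lemma}\label{inv}
Let $Y$ be a closed subspace of the real space $L^\infty$ over a finite measure space. Let $\mathcal H:Y\to Y$ be linear with
$$\int h\,\mathcal Hh\ge-\tfrac12\|h\|_2^2,\qquad\|\mathcal Hh\|_\infty\le C_0\|h\|_p+\tfrac12\|h\|_\infty.$$
Then $\mathrm{Id}+\mathcal H$ is invertible, and $\|h\|_X\le C\|h+\mathcal Hh\|_X$ with $C=C(C_0,p)$.
\end{lemma}
\begin{proof}
Let $g=h+t\mathcal Hh$ with $0\le t\le1$. Then $\|h\|_2\le2\|g\|_2$ and
$\|h\|_\infty\le2\|g\|_\infty+2C_0\|h\|_2^{2/p}\|h\|_\infty^{1-2/p}$.
Young's inequality gives $\|h\|_X\le C\|g\|_X$, and the method of continuity gives invertibility.
\end{proof}

The next lemma allows us to work on a union of balls and to connect it afterwards.

\begin{lemma}\label{tube}
Let $\Om_0$ be a finite union of balls with disjoint closures, and let $M,\eps>0$. Consider a uniformly bounded family of initial data supported in a fixed compact subset of $\Om_0$. There is a smooth bounded domain $\Om\supset\Om_0$ with $|\Om\setminus\Om_0|\le1$ such that
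$$|F_\Om(v)-F_{\Om_0}(v)|+\|\nabla F_\Om(v)-\nabla F_{\Om_0}(v)\|_\infty\le\eps$$
for all these data and all complex $v$ on $\Om\times(0,T)$ with $\|v\|_\infty\le2M$.
\end{lemma}
\begin{proof}
Add finitely many segments to $\overline{\Om_0}$ to obtain a connected compact set. Let $\Om_\delta$ be a smooth domain containing this set and contained in its $\delta$-neighborhood. For $\delta\ge0$ write $\varphi_\delta=\varphi_{\Om_\delta}$ and $E^\delta_t=e^{-tA_{\Om_\delta}}$.

The $\varphi_\delta$ are bounded in $H^s(\R^N)$. Segments are null sets, so every weak limit as $\delta\to0$ lies in $H_0^s(\Om_0)$ and solves $A_{\Om_0}\varphi=1$. Hence $\varphi_\delta\to\varphi_0$ in $L^2$. The restriction of $\varphi_0$ to each ball solves a Dirichlet problem in that ball with bounded right-hand side. Such solutions belong to $C^s(\R^N)$ \cite[Proposition 1.1]{RS}, so $\varphi_0$ is uniformly continuous. For $t>0$,
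$$\varphi_0\le\varphi_\delta\le t+E_t^\delta\varphi_\delta\le t+k_t*\varphi_\delta.$$
Letting $\delta\to0$ and then $t\to0$, we find that $\eps_\delta:=\|\varphi_\delta-\varphi_0\|_\infty\to0$.

The operators $E_t^\delta-E^0_t$ preserve positivity. Thus the two Duhamel operators differ by at most $\eps_\delta$ in norm on $L^\infty$. Moreover, if $|g|\le\varphi_0$, then
$$|(E^\delta_t-E^0_t)g|\le E_t^\delta\varphi_\delta-E^0_t\varphi_0=\int_t^\infty(E^\delta_\tau-E^0_\tau)1\,d\tau\le\eps_\delta.$$
Since $\varphi_0>0$ in $\Om_0$, we have $|\rho^0|\le C\varphi_0$, and so the final state on $\Om_0$ is also bounded by $C\varphi_0$. Gronwall's lemma now shows that the states, and then the adjoint states, differ by $O(\eps_\delta)$ uniformly. We conclude by \eqref{grad}.
\end{proof}

Finally, the \emph{Milnor number} of a smooth germ $g$ with a critical point at $0\in\R^n$ is the codimension, in the algebra of smooth germs, of the ideal generated by $\partial_1g,\dots,\partial_ng$. We use Tougeron's theorem \cite[\S6]{AGV}.

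\begin{theorem}\label{toug}
If $g$ has finite Milnor number $\nu$, then every smooth germ with the same Taylor polynomial of order $\nu+1$ equals $g\circ\phi$ for a smooth local diffeomorphism $\phi$ fixing $0$.
\end{theorem}

\section{The value function of a ball and its translates}\label{ball}
\subsection{Convexity and growth}
Let $B$ be the unit ball of $\R^N$. For $v\in L^\infty(B\times(0,T))$ and $a\in\R$ put
$$S(v):=U_v(T,0)1,\qquad\Phi(v):=\frac12\int_BS(v)^2dx,\qquad L(a):=\inf_{v\text{ real}}\Big(\frac12\|v\|_2^2+a^2\Phi(v)\Big).$$

\begin{lemma}\label{one}
The functional $\Phi$ is convex on real controls. The infimum $L(a)$ is attained at a unique $w_a$, and $-a^2\le w_a\le0$. The function $L$ is smooth, even and nondecreasing in $|a|$, with $L(0)=0<L(1)$ and $L(a)\le C\log^2(2+|a|)$.
\end{lemma}
\begin{proof}
Let $(X_t)$ be the stable process and $\tau_B$ its exit time from $B$. The Feynman--Kac formula
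$$S(v)(x)=\mathbb E_x\Big[\exp\Big(\int_0^Tv(X_t,T-t)\,dt\Big);\ \tau_B>T\Big]$$
gives the classical fact that $S(v)(x)$ is nonnegative and convex in $v$. Hence $\Phi$ is convex.

Let $w_a$ minimize $\frac12\|v\|_2^2+a^2\Phi(v)$ under the constraint $-a^2\le v\le0$. It is the pointwise projection of $-a^2\nabla\Phi(w_a)$ onto $[-a^2,0]$. Since $w_a\le0$, both factors in \eqref{grad} lie in $[0,1]$. The projection therefore has no effect, and
$$w_a+a^2\nabla\Phi(w_a)=0.$$
By strict convexity, $w_a$ is the unique unconstrained minimizer. Estimate \eqref{duh} gives $\|\nabla^2\Phi(v)h\|_\infty\le C\|h\|_p$ for $v$ in bounded sets. By Lemma \ref{inv} and the implicit function theorem, $w_a$ and $L(a)$ are smooth in $a$.

For $|a|\ge1$ the constant control $-T^{-1}\log|a|$ gives $L(a)\le\frac{|B|}{2T}\log^2|a|+\Phi(0)$. The other assertions follow from the definition and from $\Phi(0)>0$.
\end{proof}

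\subsection{Approximation results}
\begin{lemma}\label{dense}
For every compact interval $\mathcal I$ and every $K\in\mathbb N$, the functions $z\mapsto\int L(a+z)\nu(a)\,da$ with $\nu\in C_c^\infty(\R)$ are dense in $C^K(\mathcal I)$.
\end{lemma}
\begin{proof}
Otherwise the Hahn--Banach theorem gives a nonzero compactly supported distribution $\mathcal D$ with $\mathcal D*L=0$. As $\widehat{\mathcal D}$ is entire, $\widehat L$ has discrete support. Let $\phi\ge0$ be a Schwartz function with integral one and compactly supported Fourier transform. Then $L*\phi$ is a finite sum of imaginary exponentials with polynomial coefficients. Its growth is sublinear, so the coefficients are constant and $L*\phi$ is almost periodic. It also tends to $\sup L$ at infinity, and so it equals $\sup L$ everywhere. Rescaling $\phi$ towards the Dirac mass gives $L(0)=\sup L$, which is false.
\end{proof}

Given $d\in\mathbb N$, put $y_i:=(i,0,\dots,0)\in\R^N$ for $1\le i\le d$. For $x\notin\{y_1,\dots,y_d\}$ define
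$$\ell_i(x):=C_{N,s}|x-y_i|^{-\kappa},\qquad\ell(x):=(\ell_1(x),\dots,\ell_d(x)).$$

\begin{lemma}\label{quad}
The functions $\theta\mapsto(\ell(x)\cdot\theta)^2$ span the quadratic forms on $\R^d$.
\end{lemma}
\begin{proof}
By duality, we must show that $\sum_{i\le j}c_{ij}\ell_i\ell_j\equiv0$ forces all $c_{ij}=0$. Letting $x\to y_i$ gives $c_{ii}=0$. With principal branches, the function
$$\sum_{i<j}c_{ij}\prod_{k\in\{i,j\}}(z-k)^{-\kappa/2}(w-k)^{-\kappa/2}$$
is holomorphic for $\operatorname{Im}z>0>\operatorname{Im}w$. Taking $x=(\operatorname{Re}z,\operatorname{Im}z,0,\dots,0)$ shows that it vanishes when $w=\bar z$. Hence it vanishes identically. Fix $i<j$, multiply by $(z-i)^{\kappa/2}(w-j)^{\kappa/2}$ and let $(z,w)\to(i,j)$. Only the term of the pair $\{i,j\}$ survives, so $c_{ij}=0$.
\end{proof}

For points $x_1,\dots,x_I\notin\{y_1,\dots,y_d\}$, with repetitions allowed, and $a\in\R^I$, set
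\begin{equation}\label{net}
\LL_a(\theta):=\sum_{j=1}^IL\big(a_j+\ell(x_j)\cdot\theta\big),\qquad\theta\in\R^d.
\end{equation}

\begin{proposition}\label{approx}
Let $\C$ be a closed ball in a Euclidean space and let $G_c(\theta)=G(\theta)+\sum_{i=1}^dP_{i,c}(\theta_i)$, where $G$ is a quadratic form and the polynomials $P_{i,c}$ depend affinely on $c\in\C$. Let $K\in\mathbb N$ and $Z,\eps>0$. There are points $x_1,\dots,x_I$, continuous maps $a:\C\to\R^I$ and $\beta_0:\C\to\R$, and $\beta_1>0$ such that
$$\Big\|\frac{\LL_{a(c)}-\beta_0(c)}{\beta_1}-G_c\Big\|_{C^K([-Z,Z]^d)}\le\eps\qquad\hbox{for all }c\in\C.$$
\end{proposition}
\begin{proof}
\textbf{Step 1.} As $x\to y_i$, the vector $\ell(x)/\ell_i(x)$ tends to the $i$th basis vector. By this and Lemma \ref{quad}, we may replace $G_c$, with an error at most $\eps/2$, by a finite sum $\sum_xH_{x,c}(\ell(x)\cdot\theta)$, where the polynomials $H_{x,c}$ are affine in $c$. Let $\mathcal I$ be a symmetric compact interval containing all the arguments $\ell(x)\cdot\theta$. It suffices to approximate each $H_{x,c}$ in $C^K(\mathcal I)$ by $\beta_1^{-1}$ times a sum of translates of $L$, up to an additive constant. The number $\beta_1$ must be common to all $x$ and $c$, and the translations and constants must be continuous in $c$.

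\textbf{Step 2.} By Lemma \ref{dense}, there are $\nu_{x,c}\in C_c^\infty(\R)$, affine in $c$, such that $\widetilde H_{x,c}:=\int L(a+\cdot)\nu_{x,c}(a)\,da$ is as close to $H_{x,c}$ as we wish. We now make these weights positive. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, positive on $(-2,2)$ and zero elsewhere. The function
$$L_R(z):=\int L(a+z)\chi(a/R)\,da=\int L(a)\chi((a-z)/R)\,da$$
is even. By Lemma \ref{one}, its derivative of order $k\ge2$ is $O(R^{1-k}\log^2R)$ on $\mathcal I$. Therefore $L_R-L_R(0)\to0$ in $C^K(\mathcal I)$ as $R\to\infty$.

Fix $C_0>\sup_{x,c}\|\nu_{x,c}\|_\infty$. For large $R$, the function $C_0\chi(\cdot/R)+\nu_{x,c}$ is positive on $(-2R,2R)$ and zero elsewhere. Its integral is $m_R+O(1)$, where $m_R:=C_0R\int\chi$. Let $\pi_{x,c}$ be the probability density proportional to it. Then, uniformly in $c$,
$$m_R\int L(a+\cdot)\pi_{x,c}(a)\,da=\hbox{constant}+\widetilde H_{x,c}+o(1)\quad\hbox{in }C^K(\mathcal I),$$
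with a constant that is continuous in $c$. We fix $R$ large.

\textbf{Step 3.} For $1\le j\le I_0$ define $a_{x,j}(c)$ by $\int_{-\infty}^{a_{x,j}(c)}\pi_{x,c}=(j-\frac12)/I_0$. These numbers are continuous in $c$. For every $g\in C^1(\R)$,
$$\Big|\frac1{I_0}\sum_{j=1}^{I_0}g(a_{x,j}(c))-\int g\,\pi_{x,c}\Big|\le\frac1{I_0}\int_{-2R}^{2R}|g'|.$$
Apply this to $g=L^{(k)}(\cdot+z)$ with $k\le K$ and $z\in\mathcal I$. For large $I_0$ we obtain the result with $\beta_1=I_0/m_R$, each point $x$ being repeated $I_0$ times.
\end{proof}

\section{Construction of the domain}\label{domain}
Fix an odd function $\psi\in C_c^\infty(B)$, $\psi\ne0$. On $B\times(0,\infty)$ put $E(x,t):=\varphi_B(x)(e^{-tA_B}\psi)(x)$. This is a nonzero function in $L^1\cap L^\infty$. Set
\begin{equation}\label{Z}
Z:=1+4\,\|E\|_1\|E\|_\infty/\|E\|_2^2\ \ge5.
\end{equation}

\begin{proposition}\label{real}
Let $\LL_a$ be given by \eqref{net}, with $a$ in a compact cube $\mathcal A\subset\R^I$. Let $K\in\mathbb N$ and $\eps>0$. There are a smooth bounded domain $\Om$, a bound $M>0$, data $\rho_a^0\in C_c^\infty(\Om)$ affine in $a$, and a bounded linear map $\Theta:L^2(Q)\to\R^d$ such that the cost $J_a$ satisfies the following for every $a\in\mathcal A$.
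\begin{enumerate}[(i)]
\item If $v\in\U$, then $\Theta v\in[-Z,Z]^d$ and $J_a(v)\ge\LL_a(\Theta v)-\eps$.
\item For $\theta\in[-2,2]^d$ there is $v_{a,\theta}\in L^\infty(Q)$, analytic in $(a,\theta)$, with $\Theta v_{a,\theta}=\theta$, $\|v_{a,\theta}\|_\infty<M$ and
$$J_a(v)\ge J_a(v_{a,\theta})+\tfrac14\|v-v_{a,\theta}\|_2^2\qquad\hbox{for all }v\in\U\hbox{ with }\Theta v=\theta.$$
\item The function $\theta\mapsto J_a(v_{a,\theta})-\LL_a(\theta)$ has norm at most $\eps$ in $C^K([-2,2]^d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has six steps.

\textbf{Step 1.} We choose the data. Put
\begin{equation}\label{M}
M:=2\max_{a\in\mathcal A,\ j}\Big(|a_j|+Z\sum_i\ell_i(x_j)\Big)^2.
\end{equation}
For $\mu>0$ define $\gamma$ by $M\gamma\mu\|E\|_2^2=4\|E\|_\infty$. Then $\gamma^2\mu\to\infty$ as $\mu\to0$. We fix $\mu$ so small that
\begin{equation}\label{cheap}
\theta\mapsto|\theta|^2/(2\gamma^2\mu\|E\|_2^2)\quad\hbox{has norm at most }\eps/2\hbox{ in }C^K([-2,2]^d).
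\end{equation}
One parameter $\lambda\to\infty$ remains. Constants below do not depend on $\lambda$. All estimates are uniform in $a\in\mathcal A$, in $\theta\in[-2,2]^d$ and in complex controls with $\|v\|_\infty\le2M$. A quantity is \emph{negligible} if it is $O(\lambda^{-k})$ for every $k$. Set
$$r:=\lambda^{-1/2s},\qquad R:=e^{\sqrt\lambda},\qquad\Gamma:=\gamma\lambda R^\kappa.$$

For $j\le I$ take a unit ball $B_j$ within distance $R^{2/3}$ of $Rx_j$. For $i\le d$ take $\lceil\mu\lambda r^{-N}\rceil$ balls of radius $r$ within distance $R^{2/3}$ of $Ry_i$, and call their union $D_i$. The number of balls is polynomial in $\lambda$, so we can keep them at mutual distances at least $\sqrt R$. Let $D:=\bigcup D_i$ and $\Om_0:=D\cup\bigcup B_j$. Note that $|D|\le C\lambda$.

For $g$ defined on $B$, let $[g]$ be the function on $D$ equal to $g((x-y)/r)$ on the small ball with center $y$. Identify each $B_j$ with $B$ by translation, and write $v_j$ for the restriction of $v$ to $B_j\times(0,T)$. Choose $\chi_\lambda\in C_c^\infty(B)$ with $0\le\chi_\lambda\le1$ and $\chi_\lambda\to1$ in $L^2(B)$. Define
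$$\rho_a^0:=a_j\chi_\lambda\ \hbox{ on }B_j,\qquad\rho_a^0:=\Gamma[\psi]\ \hbox{ on }D.$$
Let $\Om$ be the domain given by Lemma \ref{tube} with error $e^{-\lambda}$, and write $F:=F_\Om$. Finally, put $e_i(\cdot,t):=\gamma[E(\cdot,\lambda t)]$ on $D_i$ and $e_i:=0$ elsewhere, and let $\Theta_iv:=\int_Qe_iv$. A change of variables gives
\begin{equation}\label{enorm}
M\|e_i\|_1\to Z-1,\qquad\|e_i\|_2^2\to\gamma^2\mu\|E\|_2^2,\qquad M\|e_i\|_2^2/\|e_i\|_\infty\to4.
\end{equation}
We shall compare $F$ with
$$F_0(v):=\sum_j\big(a_j+\ell(x_j)\cdot\Theta v\big)^2\Phi(v_j).$$

\textbf{Step 2.} We study an intermediate system. Let $A_0$ be the direct sum of the operators $A_O$ over all the balls $O$. In the rest of the proof $U_v$ is the propagator of $\partial_t+A_0-v$. Consider
\begin{equation}\label{tri}
\begin{cases}
z_t+A_0z=vz\ \hbox{ in }D,\qquad z(0)=[\psi],\qquad\sigma_i(t):=\gamma\lambda\int_{D_i}z(x,t)\,dx,\\
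\partial_t\rho_j+A_0\rho_j=v\rho_j+\ell(x_j)\cdot\sigma(t)\ \hbox{ in }B_j,\qquad\rho_j(0)=a_j\chi_\lambda,
\end{cases}
\end{equation}
and $F_1(v):=\frac12\sum_j\int_{B_j}\rho_j(T)^2dx$. The gradient of $F_1$ is $\rho_jq_j$ on $B_j$, $z\tilde q$ on $D$ and zero elsewhere. Here $q_j(t):=U_v(T,t)^*\rho_j(T)$ and, on $D_i$,
$$\tilde q(t):=\gamma\lambda\int_t^Tb_i(\tau)\,U_v(\tau,t)^*1\,d\tau,\qquad b_i(\tau):=\sum_j\ell_i(x_j)\int_{B_j}q_j(\tau)\,dx.$$
We claim that
\begin{gather}
F_1(v)-F_0(v)=o(1),\label{c1}\\
\|\nabla F_1(v)-b_i(0)e_i\|_{L^\infty(D_i\times(0,T))}=o(1),\label{c2}\\
|F_k(v)|+\|\nabla F_k(v)\|_X\le C,\qquad\|\nabla^2F_k(v)h\|_\infty\le C\|h\|_p\qquad(k=0,1).\label{c3}
\end{gather}

By scaling, $\lambda\int_0^\infty e^{-tA_0}1\,dt=[\varphi_B]$ on $D$. Scaling and Duhamel's formula also give $\delta_0>0$ such that
\begin{equation}\label{decay}
\|U_v(t,\tau)\|+\lambda\|U_v(t,\tau)-e^{-(t-\tau)A_0}\|\le Ce^{-\delta_0\lambda(t-\tau)}
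\end{equation}
in the operator norms of $L^1(D)$ and $L^\infty(D)$. In particular $|z|\le Ce^{-\delta_0\lambda t}$, so $z$ is bounded in $L^1\cap L^\infty(D\times(0,T))$. Since $\psi$ is odd, $e^{-tA_0}[\psi]$ has mean zero on each ball. Hence
$$\sigma_i(t)=\gamma\lambda\int_0^t\int_{D_i}\big(e^{-(t-\tau)A_0}1\big)\,v(\tau)z(\tau)\,dx\,d\tau.$$
Using \eqref{decay}, and Fubini's theorem for the integrals in $t$, we get
\begin{equation}\label{flux}
|\sigma_i(t)|\le C\lambda^2te^{-\delta_0\lambda t},\qquad\int_0^T\sigma_i=\Theta_iv+o(1),\qquad\int_0^T|\sigma_i|\le\int_Q|e_iv|+o(1).
\end{equation}
It follows that $\rho_j$, $q_j$, $b_i$ and $\tilde q$ are uniformly bounded. On $B_j$ we have
\begin{equation}\label{early}
\|U_v(T,\tau)1-S(v_j)\|_2\le C\|1-U_v(\tau,0)1\|_2\le C\big(\|1-e^{-\tau A_B}1\|_2+\tau\big),
\end{equation}
which tends to zero with $\tau$. By \eqref{flux} and \eqref{early},
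\begin{align*}
\rho_j(T)&=a_jU_v(T,0)\chi_\lambda+\int_0^T\ell(x_j)\cdot\sigma(\tau)\,U_v(T,\tau)1\,d\tau\\
&=\big(a_j+\ell(x_j)\cdot\Theta v\big)S(v_j)+o(1)\quad\hbox{in }L^2(B_j).
\end{align*}
This proves \eqref{c1}.

Next, $\int q_j(\tau)=\int\rho_j(T)\,U_v(T,\tau)1$, so \eqref{early} gives $b_i(\tau)=b_i(0)+o(1)$ for $\tau\le2\lambda^{-1/2}$. By \eqref{decay}, $\tilde q=\gamma b_i(0)[\varphi_B]+o(1)$ on $D_i$ for $t\le\lambda^{-1/2}$, and $z=[e^{-\lambda tA_B}\psi]+o(1)$. For larger $t$ both $z$ and $e_i$ are $o(1)$. This proves \eqref{c2}.

The first bound in \eqref{c3} for $F_1$ follows from the bounds just obtained. Let a dot denote the derivative in the direction $h$. Then $\dot z(t)=\int_0^tU_v(t,\tau)(hz)\,d\tau$. By \eqref{duh}, $\|\dot z\|_\infty\le C\|h\|_p$. By \eqref{decay} in $L^1(D)$,
$$\int_0^T|\dot\sigma_i|\,dt\le C\|hz\|_1\le C\|h\|_p.$$
Duhamel's formula, \eqref{duh} and \eqref{decay} now bound the derivatives of $\rho_j$, $q_j$, $b_i$ and $\tilde q$, in this order, uniformly by $C\|h\|_p$. Thus \eqref{c3} holds for $F_1$. For $F_0$ it follows from \eqref{enorm} and the corresponding bounds for $\Phi$.

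\textbf{Step 3.} We show that
\begin{equation}\label{c4}
|F(v)-F_1(v)|+\|\nabla F(v)-\nabla F_1(v)\|_X\quad\hbox{is negligible}.
\end{equation}
Since $|\Om|\le C\lambda$, it is enough to use the $L^\infty$-norm. By the choice of $\Om$, we may replace $F$ by $F_{\Om_0}$.

We have $A_{\Om_0}=A_0-\mathcal N$, where $\mathcal N$ has kernel $C_{N,s}|x-y|^{-\kappa}$ if $x,y$ lie in different balls, and zero otherwise. Let $\rho,q$ be the state and the adjoint state on $\Om_0$. Put $(\hat\rho,\hat q):=(\rho,q)$ on the $B_j$ and $(\hat\rho,\hat q):=(\rho/\Gamma,\Gamma q)$ on $D$, so that $\hat\rho\hat q=\rho q$. Then
$$\hat\rho_t+A_0\hat\rho=v\hat\rho+\hat{\mathcal N}\hat\rho,$$
and $\hat q$ solves the transposed equation. For $x\in B_j$ and $y\in D_i$, the kernel of $\hat{\mathcal N}$ is
$$\Gamma C_{N,s}|x-y|^{-\kappa}=\gamma\lambda\,\ell_i(x_j)\big(1+O(R^{-1/3})\big).$$
Everywhere else it is $O(R^{-\kappa/2})$.

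Hence $\hat{\mathcal N}$ differs from the coupling operator $\mathcal N_0$ of \eqref{tri} by an operator of negligible norm on $L^1$ and $L^\infty$. As $\mathcal N_0$ acts only from $D$ to the $B_j$, the propagator of \eqref{tri} is $U_v+\int U_v\mathcal N_0U_v$, of norm $O(\lambda^2)$. By Gronwall's lemma the two propagators differ negligibly, and so do their transposes. In particular $\hat\rho-\rho_j$ on $B_j$ and $\hat\rho-z$ on $D$ are uniformly negligible.

On $D$, the function $\rho$ receives a source $O(R^{-\kappa})$ from the $B_j$, and the coupling within $D$ has negligible norm. By \eqref{decay} and Gronwall's lemma,
$$\|\rho(T)\|_{L^\infty(D)}\le C\Gamma e^{-\delta_0\lambda T}+C\lambda^{-1}R^{-\kappa}\le C/\Gamma.$$
So $D$ contributes negligibly to $F_{\Om_0}$, and $\hat q(T)$ is bounded on $D$. The transpose of $\mathcal N_0$ acts only from the $B_j$ to $D$. Up to negligible errors, we therefore have $\hat q=q_j$ on $B_j$ and $\hat q=\tilde q+O(e^{-\delta_0\lambda(T-t)})$ on $D$. The last term becomes negligible on multiplication by $z$. This proves \eqref{c4}.

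Let $J^0_a(v):=\frac12\|v\|_2^2+F_0(v)$. By \eqref{c1} and \eqref{c4}, $J_a-J_a^0=o(1)$ on $\U$. The definition of $L$ gives $J_a^0(v)\ge\LL_a(\Theta v)$. Together with \eqref{enorm}, this proves (i) for large $\lambda$.

\textbf{Step 4.} We prove convexity on the slices $\U_\theta:=\{v\in\U:\Theta v=\theta\}$. Let $v\in\U$ and $\mathcal D:=\nabla^2(F_1-F_0)(v)$. By \eqref{c1} and Cauchy's estimates, $\|\mathcal D\|_{L^\infty\to L^1}=o(1)$. By \eqref{c3} and symmetry, $\mathcal D$ is uniformly bounded from $L^p$ to $L^\infty$ and from $L^1$ to $L^{p'}$. The point $(\frac12,\frac12)$ lies inside the triangle with vertices $(0,1)$, $(\frac1p,0)$ and $(1,1-\frac1p)$. The Riesz--Thorin theorem therefore gives $\|\mathcal D\|_{L^2\to L^2}=o(1)$.

By \eqref{c4} and Cauchy's estimates, $\nabla^2(F-F_1)(v)$ has negligible norm on $L^\infty$, hence on $L^2$. Finally, $F_0$ is convex when $\Theta v$ is fixed, by Lemma \ref{one}. So for large $\lambda$,
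\begin{equation}\label{conv}
J_a''(v)h^2\ge\tfrac12\|h\|_2^2\qquad(v\in\U,\ h\in L^\infty(Q),\ \Theta h=0).
\end{equation}

\textbf{Step 5.} We show that the constraints are inactive. Let $\theta\in[-2,2]^d$. Define $v^0:=\theta_ie_i/\|e_i\|_2^2$ on $D_i$, $v^0:=w_{a_j+\ell(x_j)\cdot\theta}$ on $B_j$, and $v^0:=0$ elsewhere. By \eqref{M}, \eqref{enorm} and Lemma \ref{one}, $v^0\in\U_\theta$ and
$$J_a^0(v)\ge J_a^0(v^0)+\tfrac12\|v-v^0\|_2^2\quad\hbox{on }\U_\theta.$$
By \eqref{conv}, $J_a$ has a unique minimizer $u=v_{a,\theta}$ on $\U_\theta$. As $J_a-J_a^0=o(1)$, we obtain
\begin{equation}\label{val}
\|u-v^0\|_2=o(1),\qquad J_a(u)=\LL_a(\theta)+\frac{|\theta|^2}{2\gamma^2\mu\|E\|_2^2}+o(1).
\end{equation}
By \eqref{enorm}, $\theta$ is interior to $\Theta(\U)$. Hence there is a Lagrange multiplier $\nu\in\R^d$ with
$$u=\proj\Big(\sum_i\nu_ie_i-\nabla F(u)\Big),$$
where $\proj$ is the pointwise projection onto $[-M,M]$. Outside $\Om_0$, \eqref{c4} gives $u=o(1)$.

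On $B_j$ we have $v^0\le0$ and $\|u-v^0\|_p=o(1)$. By \eqref{duh}, the norms of $U_u$ and $U_u^*$ on $L^\infty(B_j)$ are at most $1+o(1)$. Also $\int|\sigma_i|\le Z$, by \eqref{enorm} and \eqref{flux}. With \eqref{M} this yields $|\rho_jq_j|\le M/2+o(1)$. Thus $|u|\le M/2+o(1)$ on $B_j$.

On $D_i$, \eqref{c2} and \eqref{c4} give $u=\proj(t_ie_i)+o(1)$ uniformly, with $t_i:=\nu_i-b_i(0)$. Therefore $\int e_i\proj(t_ie_i)=\theta_i+o(1)$. The function $t\mapsto\int e_i\proj(te_i)$ is odd and nondecreasing. It is linear for $|t|\le M/\|e_i\|_\infty$, and by \eqref{enorm} it reaches $4+o(1)$ at the end of this range. Since $|\theta_i|\le2$, we get $|t_i|\,\|e_i\|_\infty\le M/2+o(1)$.

Altogether $\|u\|_\infty\le M/2+o(1)<M$. The inequality in (ii) follows from \eqref{conv}.

\textbf{Step 6.} We prove analyticity and (iii). Let $\Pi$ be the $L^2$-orthogonal projection onto $\ker\Theta$. By \eqref{enorm} it is uniformly bounded on $L^\infty$. Write $v_{a,\theta}=\sum_i\theta_ie_i/\|e_i\|_2^2+h$ with $\Theta h=0$. Since the constraints are inactive,
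\begin{equation}\label{eq}
h+\Pi\nabla F(v_{a,\theta})=0.
\end{equation}
Conversely, by \eqref{conv}, every solution of this equation in $\U_\theta$ is the minimizer.

By \eqref{c3}, \eqref{c4} and \eqref{conv}, Lemma \ref{inv} applies to $\mathcal H=\Pi\nabla^2F(v_{a,\theta})$ on $L^\infty\cap\ker\Theta$, with constants independent of $\lambda$. The implicit function theorem shows that $v_{a,\theta}$ is analytic in $(a,\theta)$.

By Cauchy's estimates, the derivatives of $F$, and those of $\nabla F$ measured in $\|\cdot\|_X$, are bounded on $\U$ independently of $\lambda$. Differentiating \eqref{eq} repeatedly, we find that each $\theta$-derivative of $v_{a,\theta}$ is bounded in $\|\cdot\|_X$ independently of $\lambda$. So $\theta\mapsto J_a(v_{a,\theta})$ stays bounded in $C^{K+1}([-2,2]^d)$. By interpolation, the second relation in \eqref{val} holds in $C^K$. With \eqref{cheap}, this gives (iii) for large $\lambda$.
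\end{proof}

\section{Optimal controls with prescribed singularities}\label{results}
\subsection{The reduced cost}
Let $\mathbb B$ be the closed unit ball of $\R^n$.

\begin{theorem}[\bf Approximation with exact jets]\label{main}
Let $N\ge2$, $0<s<1$ and $T,\alpha>0$. Let $P$ be a real polynomial on $\R^n$, let $\xi_1,\dots,\xi_k$ be distinct interior points of $\mathbb B$, and let $K\in\mathbb N$ and $\eta>0$. There are a smooth bounded domain $\Om\subset\R^N$, a bound $M>0$ and a datum $\rho^0\in C_c^\infty(\Om)$ for which problem \eqref{pb}, with $\omega=\Om$, $\rho^d=0$ and $m=-M$, has the following structure.

There are a bounded linear map $\Xi:L^2(Q)\to\R^n$, an analytic map $\mathbb B\ni\xi\mapsto u_\xi\in L^\infty(Q)$, and constants $\beta_0\in\R$ and $\beta_1,C>0$ such that:
\begin{enumerate}[(a)]
\item $\Xi u_\xi=\xi$ and $\|u_\xi\|_\infty<M$ for all $\xi\in\mathbb B$.
\item If $v\in\U$ and $\Xi v=\xi\in\mathbb B$, then
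$$C^{-1}\|v-u_\xi\|_2^2\le J(v)-J(u_\xi)\le C\|v-u_\xi\|_2^2.$$
\item The reduced cost $f(\xi):=(J(u_\xi)-\beta_0)/\beta_1$ satisfies $\|f-P\|_{C^K(\mathbb B)}\le\eta$, and $f$ and $P$ have the same Taylor polynomial of order $K$ at each $\xi_i$.
\item $(J(v)-\beta_0)/\beta_1\ge P(\Xi v)-\eta$ for all $v\in\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We embed $P$ in a family. Let $\mathsf jg$ be the vector of all derivatives of $g$ of order at most $K$ at $\xi_1,\dots,\xi_k$. Hermite interpolation gives polynomials $P_c$, affine in $c$, with $P_0=P$ and $\mathsf j(P_c-P)=c$. Fix a closed ball $\C$ centered at $0$, of positive radius, on which
\begin{equation}\label{Pc}
\|P_c-P\|_{C^K([-Z,Z]^n)}\le\eta/2,
\end{equation}
with $Z$ as in \eqref{Z}.

Powers of linear forms span the polynomials. Hence $P_c(\xi)=\sum_{i=1}^dP_{i,c}(b_i\cdot\xi)$, with unit vectors $b_i$ independent of $c$ and polynomials $P_{i,c}$ affine in $c$. Adding zero terms if necessary, we assume that $d>n$ and that $b_1,\dots,b_n$ is the standard basis. On $\R^d$ we use the linear coordinates
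$$\xi:=(\theta_1,\dots,\theta_n),\qquad\zeta:=(\theta_i-b_i\cdot\xi)_{i>n}.$$
For a large number $\Lambda$ put
$$G_c(\theta):=\Lambda|\zeta|^2+\sum_{i=1}^dP_{i,c}(\theta_i).$$
Below, $C_1$ denotes constants independent of $\Lambda$ and $c$. The sum equals $P_c(\xi)$ when $\zeta=0$. So on $[-Z,Z]^d$,
\begin{equation}\label{low}
G_c(\theta)\ge P_c(\xi)+\Lambda|\zeta|^2-C_1|\zeta|\ge P_c(\xi)+\tfrac\Lambda2|\zeta|^2-C_1/\Lambda.
\end{equation}

\textbf{Step 2.} We realize the family. Apply Proposition \ref{approx} to $G_c$, with order $K+2$ and error $1/\Lambda$. Then apply Proposition \ref{real} on a cube containing $a(\C)$, with order $K+2$ and error $\beta_1/\Lambda$. Put
$$\hat J_c:=(J_{a(c)}-\beta_0(c))/\beta_1,\qquad\Xi:=(\Theta_1,\dots,\Theta_n).$$
On $[-2,2]^d$ we can write
$$\hat J_c(v_{a(c),\theta})=\Lambda|\zeta|^2+H_c(\xi,\zeta),\qquad\|H_c\|_{C^{K+2}}\le C_1,\qquad\|H_c(\cdot,0)-P_c\|_{C^K(\mathbb B)}\le C_1/\Lambda.$$

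For fixed $\xi\in\mathbb B$, the values of $\zeta$ for which $\theta\in[-2,2]^d$ form a convex set containing the unit ball. For large $\Lambda$ the function above is strongly convex in $\zeta$ on this set. Its minimizer $\zeta_c(\xi)$ solves $2\Lambda\zeta=-\nabla_\zeta H_c(\xi,\zeta)$. It is analytic in $\xi$, and differentiation gives $\|\zeta_c\|_{C^K(\mathbb B)}\le C_1/\Lambda$.

Let $u_{c,\xi}$ be the control $v_{a(c),\theta}$ at the point $\theta$ with coordinates $(\xi,\zeta_c(\xi))$, and let $f_c(\xi):=\hat J_c(u_{c,\xi})$. Then $c\mapsto f_c$ is continuous into $C^K(\mathbb B)$, and
\begin{equation}\label{fc}
\|f_c-P_c\|_{C^K(\mathbb B)}\le C_1/\Lambda.
\end{equation}

\textbf{Step 3.} We make the jets exact. For large $\Lambda$, \eqref{fc} shows that the continuous map $c\mapsto-\mathsf j(f_c-P_c)$ sends $\C$ into itself. By Brouwer's theorem it has a fixed point $c$. There
$$\mathsf j(f_c-P)=\mathsf j(f_c-P_c)+c=0.$$
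Take $\rho^0:=\rho^0_{a(c)}$, $u_\xi:=u_{c,\xi}$ and $\beta_0:=\beta_0(c)$. Then (a) holds by construction, and (c) follows from \eqref{Pc} and \eqref{fc}. Assertion (d) follows from Proposition \ref{real}(i), \eqref{Pc} and \eqref{low}.

\textbf{Step 4.} We prove (b), with $\Lambda$ now fixed. Let $v\in\U$, $\theta=\Theta v$ and $\xi=\Xi v\in\mathbb B$. If $\theta\in[-2,2]^d$, then Proposition \ref{real}(ii) and the strong convexity in $\zeta$ give
$$J(v)-J(u_\xi)\ge\tfrac14\|v-v_{a(c),\theta}\|_2^2+\tfrac12\beta_1\Lambda|\zeta-\zeta_c(\xi)|^2.$$
Since $v_{a(c),\theta}$ is Lipschitz in $\theta$, the lower bound follows. If $\theta\notin[-2,2]^d$, then $|\zeta|\ge1$. For large $\Lambda$, Proposition \ref{real}(i), \eqref{low} and \eqref{fc} give $\hat J_c(v)\ge f(\xi)+1$. The lower bound follows again, because $\U$ is bounded.

Finally, $u_\xi$ minimizes $J$ on $\{v\in\U:\Xi v=\xi\}$ with inactive constraints, so $J'(u_\xi)(v-u_\xi)=0$. The form $J''$ is bounded on $L^2$, uniformly on $\U$. This gives the upper bound.
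\end{proof}

\subsection{Consequences for the optimality conditions}
\begin{theorem}[\bf Prescribed minima]\label{sing}
Let $N\ge2$, $0<s<1$ and $T,\alpha>0$. Let $g_1,\dots,g_k$ be real analytic germs at $0\in\R^n$, each with a strict local minimum $g_i(0)=0$ and finite Milnor number. Let $\xi_1,\dots,\xi_k$ be distinct interior points of $\mathbb B$. Then there is a problem as in Theorem \ref{main}, satisfying (a) and (b), whose optimal controls are exactly $u_{\xi_1},\dots,u_{\xi_k}$.

Moreover, there are smooth local diffeomorphisms $\phi_i$ with $\phi_i(\xi_i)=0$ such that
$$J(u_\xi)=\min_\U J+\beta_1\,g_i(\phi_i(\xi))\qquad\hbox{for }\xi\hbox{ near }\xi_i.$$
\end{theorem}
\begin{proof}
An analytic germ with a strict minimum of value zero at the origin dominates a power of $|\xi|$, by the \L ojasiewicz inequality \cite{BM}. Choose $K$ larger than all the Milnor numbers and such that $g_i(\xi)\ge|\xi|^K$ near $0$ for every $i$. Let $\widetilde P$ be a polynomial with the same Taylor polynomial of order $K$ as $g_i(\cdot-\xi_i)$ at each $\xi_i$. Put
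$$P(\xi):=\widetilde P(\xi)+C_0\prod_{i=1}^k|\xi-\xi_i|^{2l},\qquad2l>\max(K,\deg\widetilde P),$$
and $\delta(\xi):=\min_i|\xi-\xi_i|$. For large $C_0$ there is $c_0>0$ with $P\ge c_0\min(1,\delta)^K$ on $\R^n$.

Apply Theorem \ref{main}. By (c) and Taylor's formula, $|f-P|\le C(n,K)\eta\,\delta^K$ on $\mathbb B$. For small $\eta$ we thus have $f\ge P/2$ on $\mathbb B$, and $f$ vanishes exactly at the $\xi_i$. Taking also $\eta<\inf_{|\xi|\ge1}P$, we see from (d) that $J(v)>\beta_0$ whenever $v\in\U$ and $\Xi v\notin\mathbb B$. By (b), the minimum of $J$ is $\beta_0$, and it is attained exactly at the $u_{\xi_i}$. The last assertion is Theorem \ref{toug}.
\end{proof}

At these controls $J'$ vanishes and the constraints are inactive. The critical cone of \cite{MKW} is therefore all of $L^\infty(Q)$.

\begin{corollary}\label{cor}
Let $N\ge2$, $0<s<1$ and $T,\alpha>0$, and let $k,n\ge1$ and $l\ge2$ be integers. Each of the following occurs for some problem as in Theorem \ref{main}.
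\begin{enumerate}[(i)]
\item There are exactly $k$ optimal controls. At each optimal control $u$, the space $\{h\in L^\infty(Q):J''(u)h^2=0\}$ has dimension $n$. An estimate $J(v)\ge J(u)+c_0\|v-u\|_2^\sigma$ with $c_0>0$ holds on an $L^2$-neighborhood of $u$ in $\U$ if and only if $\sigma\ge2l$.
\item There is a control $u$ with $\|u\|_\infty<M$ and $J'(u)=0$ that is not an $L^\infty$-local solution, although $J(v)\ge J(u)-C\|v-u\|_2^{2l}$ on an $L^2$-neighborhood of $u$ in $\U$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Apply Theorem \ref{sing} with every $g_i$ equal to the sum of the $2l$-th powers of the coordinates. This germ has Milnor number $(2l-1)^n$. Let $u=u_{\xi_i}$. By (b), for $v\in\U$ near $u$, the difference $J(v)-J(u)$ lies between two positive multiples of
$$|\Xi v-\xi_i|^{2l}+\|v-u_{\Xi v}\|_2^2.$$
By (a), $\|u_\xi-u\|_2$ is comparable to $|\xi-\xi_i|$. Hence growth holds for $\sigma\ge2l$, and it fails along $v=u_\xi$ for $\sigma<2l$.

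Now take $v=u+th$, divide by $t^2$ and let $t\to0$. We find that $J''(u)h^2$ is comparable to $\|h-V\Xi h\|_2^2$, where $V$ is the differential of $\xi\mapsto u_\xi$ at $\xi_i$. Since $\Xi V$ is the identity, the null space is the range of $V$, which has dimension $n$.

(ii) Apply Theorem \ref{main} with one variable, $P(\xi)=-\xi^{2l}$, the single point $0$ and $K=2l$. Then $f(\xi)=-\xi^{2l}+O(|\xi|^{2l+1})$. By (a) and (b), $u=u_0$ has the stated properties.
\end{proof}

In both cases the reduced cost vanishes to order $2l-1$, and the cost grows quadratically in the remaining directions. Thus no fixed number of derivatives of the reduced cost decides local optimality for all problems \eqref{pb}.

\begin{remark}
Our initial data change sign, and this cannot be avoided when $\rho^d=0$. If $\rho^0$ has one sign, the argument of Lemma \ref{one} shows that the tracking term is convex. The optimal control is then unique and has quadratic growth.
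\end{remark}

\begin{remark}
The domain and the bound $M$ depend on the germs. We make no claim for a domain or for bounds fixed in advance, nor for $N=1$. The hypothesis $N\ge2$ enters in Lemmas \ref{tube} and \ref{quad}. For a germ with infinite Milnor number, Theorem \ref{main} realizes each Taylor polynomial, but we do not know whether the germ itself occurs.
\end{remark}

\end{document}
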